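\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\NPI}{\mathrm{NPI}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nB}[1]{\|#1\|_B}

\title{Narrow Sigmoid Networks and Robust Gaussian Means:\\ Lower Bounds for All Algorithms from Overlapping Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to learn a network with one hidden layer of unbiased sigmoid gates, from uniform inputs on the sphere in $\R^n$ and labels with Gaussian noise. We give a reduction showing that no algorithm is fully polynomial once the width is allowed to grow, however slowly: for every $C$ there is a \emph{constant} width at which squared error $\eps$ cannot be reached in time $(n/\eps)^C$. Earlier hardness results for general algorithms needed the width to grow with the dimension at a prescribed rate.

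The same reduction determines the accuracy of efficient robust mean estimation. Given samples from a distribution within total variation distance $\eps$ of $N(\mu,I)$, no polynomial-time algorithm estimates $\mu$ with error $o(\eps\sqrt{\log(1/\eps)})$. This matches the known algorithms. The bound was previously known only for restricted models such as statistical queries.

Both results assume that noisy sparse parities stay hard to learn when each example drops up to half of the blocks of variables. We derive this assumption from the hardness of LPN and of noisy polynomial interpolation. From ordinary sparse parity with noise we obtain weaker, polynomial gaps. Our main tool splits a ridge function with vanishing low moments into two pieces, each of which is a mixture of parities in its own orthonormal basis.
\end{abstract}

\section{Introduction}

When can a neural network be trained efficiently on data produced by another network? Vempala and Wilmes~\cite{VW19} studied this question for one hidden layer of unbiased sigmoid gates with inputs on the sphere. They showed that gradient descent (GD) on the output layer succeeds in time $n^{O(k)}$, where $k$ is the degree of a polynomial that approximates the target. They also gave statistical query (SQ) lower bounds built from ridge functions with no low-degree harmonics. They asked for a fully polynomial guarantee when the labels come from a network with $m$ gates.

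Two kinds of obstruction have been found since. Algorithms that use only correlations with the labels fail as soon as $m$ is unbounded~\cite{GGJKK20,DKKZ20}. But other algorithms are provably stronger~\cite{DPLB24}, and could conceivably run in time $f(m)\,\mathrm{poly}(n,1/\eps)$. Lattice-based reductions apply to all algorithms~\cite{SZB21,LZZ24}. But they encode an oscillating function whose frequency grows with $n$, so they say nothing about networks of constant width.

Robust statistics has a similar gap. The mean of a Gaussian can be estimated to error $O(\eps)$ from $\eps$-corrupted samples, yet the known polynomial-time algorithms achieve only $O(\eps\sqrt{\log(1/\eps)})$~\cite{DKKLMS16}. SQ algorithms cannot do better~\cite{DKS17}. We know of no earlier reduction that extends this bound to all algorithms.

In both problems the hard instance hides a single direction, along which the data agree with a Gaussian in a \emph{constant} number of moments and have no rapid oscillation. In this paper we produce such instances from a Boolean parity problem, and obtain conditional lower bounds against all algorithms for both problems.

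\subsection{Results}\label{sec:results}

Algorithms are randomized and may be nonuniform. They receive real numbers rounded to at most $n$ binary places. ``No algorithm'' means none that works in all sufficiently large dimensions. Hidden constants may depend on fixed parameters such as $r$ and $m$, but exponents written $O(1)$ are absolute. We begin with the source of hardness.

\begin{definition}
In \emph{sparse parity with dropout}, $\DP(r,N,\theta)$, there are $2r$ blocks of $N$ variables and a uniform secret $I=(i_1,\dots,i_{2r})\in[N]^{2r}$. An example is a triple $(S,x,b)$. Here $S$ is uniform among the subsets of $[2r]$ of size at least $r$, the vector $x\in\{\pm1\}^{S\times[N]}$ is uniform, and
\[
 b=\zeta\prod_{a\in S}x_{a,i_a},
\]
where $\zeta$ is an independent sign with mean $\theta$. To solve the problem is to find $I$ with probability at least $2/3$. We write $\SP(r,N,\theta)$ for the version in which $S=[2r]$ always.
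\end{definition}

The problem $\SP$ is the usual noisy parity of sparsity $2r$, in block form. In $\DP$ the learner sees many overlapping parities of one secret, each involving at least $r$ hidden variables. The fastest algorithms we know for either problem take time $N^{\Omega(r)}$. We need much less.

\begin{assumption}\label{ass}
For every $C$ there are $r\ge2$ and $\theta>0$ such that no algorithm solves $\DP(r,N,\theta)$ in time $N^C$.
\end{assumption}

\paragraph{Narrow networks.}
Let $\sigma(t)=1/(1+e^{-t})$, and let $\mcN_{n,m}$ be the class of functions on $S^{n-1}$ of the form
\[
 f(x)=\sum_{l=1}^m a_l\,\sigma(w_l\cdot x),\qquad \sum_l|a_l|\le1,\qquad \|w_l\|_2\le\sqrt n .
\]
An algorithm \emph{learns $\mcN_{n,m}$ with noise $s$} if the following holds for every $f\in\mcN_{n,m}$. Given $\eps$ and examples $(x,f(x)+s\xi)$, with $x$ uniform on $S^{n-1}$ and $\xi\sim N(0,1)$ independent, it outputs with probability $9/10$ a hypothesis $h$ satisfying $\E(h-f)^2\le\eps$. The hypothesis can have any form. The running time includes one evaluation of $h$.

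\begin{theorem}\label{thm:net}
Suppose Assumption~\ref{ass} holds. For every $C\ge1$ and $A\ge0$ there is a constant $m$ such that no algorithm learns $\mcN_{n,m}$ with noise $n^{-A}$ in time $(n/\eps)^C$.
\end{theorem}

So there is no $f(m)\,\mathrm{poly}(n,1/\eps)$ algorithm for any function $f$, and no polynomial-time algorithm for any width $m=\omega(1)$. In the presence of label noise, this answers the question of~\cite{VW19} negatively, for GD on any architecture and for every other method. The obstruction is computational, since $\widetilde O(mn/\eps)$ examples suffice by a covering argument. In the hard networks all the vectors $w_l$ are parallel.

\paragraph{Robust estimation.}
A \emph{robust mean estimator with error $\Delta$} receives $\eps$ and independent samples from any distribution within total variation distance $\eps$ of some $N(\mu,I_n)$. With probability $9/10$ it outputs a vector within Euclidean distance $\Delta$ of $\mu$.

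\begin{theorem}\label{thm:mean}
Suppose Assumption~\ref{ass} holds. For every $C$ there are $c,\eps_0>0$ such that, for each fixed $\eps\in(0,\eps_0)$, no robust mean estimator with error $c\,\eps\sqrt{\log(1/\eps)}$ runs in time $n^C$.
\end{theorem}

Together with~\cite{DKKLMS16}, this shows that the best error attainable in time $\mathrm{poly}(n/\eps)$ is $\Theta(\eps\sqrt{\log(1/\eps)})$.

\paragraph{The assumption.}
Assumption~\ref{ass} is new in this form, so we relate it to older problems in two ways.

The \emph{LPN assumption}~\cite{BFKL93} concerns a uniform secret $c\in\F_2^\ell$ and polynomially many pairs $(a,a\cdot c+e)$, with $a$ uniform and $e$ Bernoulli$(1/4)$. It says that polynomial-time algorithms have negligible advantage in distinguishing these from uniform pairs.

\emph{Noisy polynomial interpolation} was introduced by Naor and Pinkas~\cite{NP99}. We use a fixed-degree version, $\NPI(r,N)$. Let $\F=\F_{2^\ell}$ with $\ell=\lceil N^{1/4}\rceil$, and fix distinct $\alpha_1,\dots,\alpha_{2r}\in\F$. A uniform polynomial $P$ of degree at most $r-2$ is drawn. For each $a\in[2r]$, the value $P(\alpha_a)$ is placed at a uniform position in a list of $N$ otherwise uniform field elements. The task is to find the positions from the lists, with probability at least $1/2$. We know no algorithm faster than $N^{\Omega(r)}$. (The lattice attack of~\cite{BN00} is aimed at lists that are short compared with $\log|\F|$.)

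\begin{theorem}\label{thm:npi}
Suppose the LPN assumption holds, and that for every $C$ there is an $r\ge2$ such that no algorithm solves $\NPI(r,N)$ in time $N^C$. Then Assumption~\ref{ass} holds.
\end{theorem}

Ordinary sparse parity gives a weaker conclusion. The fastest algorithms we know for $\SP$ take time about $N^{2r\omega/3}$, where $\omega$ is the matrix multiplication exponent~\cite{Val15}. This is at least $N^{4r/3}$ even if $\omega=2$.

\begin{theorem}\label{thm:plain}
Suppose there is $c>0$ such that, for infinitely many $r$, no algorithm solves $\SP(r,N,1/2)$ in time $N^{(1+c)r}$. Then for all constants $C,K>0$:
\begin{enumerate}
\item[(1)] for some constant $m$, no algorithm learns $\mcN_{n,m}$ with noise $1$ in time $n^C\eps^{-1-c/2}$;
\item[(2)] no robust mean estimator with error $K\eps$ runs in time $n^C\eps^{-2-c}$.
\end{enumerate}
\end{theorem}

The sample complexities of these two tasks scale as $\eps^{-1}$ and $\eps^{-2}$, up to logarithms. Thus no algorithm with a fixed polynomial dependence on $n$ matches those rates in its running time.

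\subsection{Approach and techniques}\label{sec:approach}

Both problems contain the task of detecting a density $1+g(v\cdot X)$ with respect to the standard Gaussian. The unit vector $v$ is hidden, and $g$ is orthogonal to all polynomials of degree at most $2r-2$.

A noisy parity on a set $S$ of blocks is easily turned into a Gaussian sample with density $1+\theta\prod_{a\in S}h_a(z_a)$. Here the $z_a$ are hidden coordinates and the $h_a$ are bounded with mean zero. By mixing over $S$ and the $h_a$, we can simulate any small, regular function of $z\in\R^{2r}$ whose marginals on fewer than $r$ coordinates vanish. A nonconstant ridge function never has this property. Its marginal on a coordinate that is correlated with the ridge is a smoothed copy of the function itself.

We therefore do not simulate the ridge function directly. We use the parity problem twice, in two bases of the hidden space. The argument has three stages:
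\begin{enumerate}
\item Write $g(u_0\cdot z)=G(z)+G'(z)$. The marginals of $G$ on fewer than $r$ standard coordinates vanish. The marginals of $G'$ on $u_0$ together with fewer than $r$ vectors of a second basis also vanish (Lemma~\ref{lem:split}).
\item Show that the density $1+G$ is indistinguishable from $1$, by planting parities in the first basis (Lemma~\ref{lem:sim}).
\item Show that $1+G$ is also indistinguishable from $1+g$. Here the reduction chooses the direction of the ridge itself, and plants parities orthogonally to it, in the second basis.
\end{enumerate}
After a random rotation, the intermediate distributions in the last two stages are identical.

The splitting rests on an uncertainty principle. For generic bases, no nonzero vector is sparse in both. It follows that every form of degree $2r-1$ is a sum of two forms, one vanishing on the sparse vectors of each basis (Lemma~\ref{lem:ideal}). Applied directly, this identity would give unbounded $G$ and $G'$, which do not define densities. We first apply two localized projections, whose composition maps bounded functions to Schwartz functions (Lemma~\ref{lem:smooth}).

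For networks, the likelihood of a noisy label involves every power of the network function. We construct a network of constant width whose first $K$ powers are all uncorrelated with low-degree polynomials (Lemma~\ref{lem:net}). We then take the signal small enough that the higher powers cannot be seen.

\subsection{Related work}\label{sec:related}

The closest hardness result for networks is due to Li, Zadik and Zampetakis~\cite{LZZ24}, building on~\cite{SZB21} and on continuous LWE~\cite{BRST21}. They treat Gaussian inputs, inverse-polynomial Gaussian noise, and ReLU networks with biases of width $\omega(\sqrt{n\log n})$. Their assumption, the worst-case hardness of lattice problems, is better established than ours. Under subexponential assumptions, Gupte, Vafa and Vaikuntanathan~\cite{GVV22} lower the frequency in continuous LWE to $\mathrm{polylog}(n)$, and they point out that the slowly growing regime is open. Noise-free hardness for deeper networks is shown in~\cite{DV21,CGKM22}.

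On the algorithmic side, unbiased ReLU networks on Gaussian inputs can be learned in time $(nm/\eps)^{O(m)}$~\cite{DK24}. With positive output weights they can be learned in fully polynomial time~\cite{DDWZ26,Zhe26}.

Hiding a moment-matched direction is the method of Diakonikolas, Kane and Stewart~\cite{DKS17}, and Lemma~\ref{lem:mean} is a smooth variant of their robust estimation instance. That the right condition for labeled data involves all functions of the label is the lesson of the generative exponent~\cite{DPLB24}. Those papers bound SQ or low-degree algorithms. Hopkins and Li~\cite{HL19} give worst-case evidence for the hardness of robust mean estimation over classes larger than Gaussians. Brennan and Bresler~\cite{BB20} reduce variants of planted clique to robust \emph{sparse} estimation. If the adversary may only add points, error $O(\eps)$ is efficiently attainable~\cite{DKKLMS18}.

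Klivans and Kothari~\cite{KK14} embedded a single sparse parity in Gaussian space to prove hardness of agnostic learning. Turning a planted linear dependency into a hard junta, as we do for Theorem~\ref{thm:npi}, is an idea of Applebaum, Barak and Wigderson~\cite{ABW10}. Lemma~\ref{lem:ideal} is a two-family version of a known fact about products of linear forms and minimum distance~\cite{Toh10}.

\section{Gaussian Marginals}\label{sec:prelim}

Expectations and densities on $\R^D$ are taken with respect to the standard Gaussian unless we say otherwise. We write $\varphi$ for the Lebesgue density of $N(0,1)$ and $\He_j$ for the monic Hermite polynomials. A function $g$ on $\R$ is \emph{$k$-balanced} if $\E[g(t)t^j]=0$ for $0\le j\le k$.

For $f(z)=\int e^{i\xi\cdot z}\,d\nu(\xi)$, with $\nu$ a complex measure, let
\[
 \nB f=\int(1+|\xi|)\,d|\nu|(\xi).
\]
This norm dominates $\|f\|_\infty$, is submultiplicative, and is invariant under rotations. It does not increase when a coordinate is fixed or averaged out. It is finite on constants, and on Schwartz functions it is bounded by finitely many Schwartz seminorms.

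Let $\chi_f(\xi)=\E[f(z)e^{i\xi\cdot z}]$. For a subspace $E$ with orthogonal projection $\Pi_E$, the \emph{marginal of $f$ on $E$} is $f_E=\E[f\mid\Pi_Ez]$. It vanishes if and only if $\chi_f$ vanishes on $E$. We also use a localized marginal,
\[
 P_Ef(z)=2^{\dim(E^\perp)/2}\,e^{-|\Pi_{E^\perp}z|^2/2}\,f_E(z).
\]
The operator $P_E$ is bounded in $\nB\cdot$, and a direct computation gives
\begin{equation}\label{eq:chiP}
 \chi_{P_Ef}(\xi)=\chi_f(\Pi_E\xi)\,e^{-|\Pi_{E^\perp}\xi|^2/4}.
\end{equation}
Finally, let $\partial_a^*f=z_af-\partial f/\partial z_a$. These operators commute and preserve Schwartz functions. Integration by parts gives
\begin{equation}\label{eq:chid}
 \chi_{\partial_a^*f}(\xi)=i\xi_a\,\chi_f(\xi).
\end{equation}

\begin{lemma}\label{lem:anti}
If $g$ is bounded and $(k-1)$-balanced, there is $h$ with $\|h\|_\infty\le2^k\|g\|_\infty$ and $\chi_g(s)=(is)^k\chi_h(s)$.
\end{lemma}
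\begin{proof}
Since $\E g=0$, we may set $h(t)\varphi(t)=\int_t^\infty g\varphi=-\int_{-\infty}^tg\varphi$. The Gaussian tail bound gives $\|h\|_\infty\le\sqrt{\pi/2}\,\|g\|_\infty$. Integrating by parts, $\chi_g(s)=is\chi_h(s)$ and $\E[ht^j]=\E[gt^{j+1}]/(j+1)$. So the step can be performed $k$ times.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $E,U\subseteq\R^D$ be subspaces with $E\cap U=\{0\}$. For bounded $f$, the function $P_UP_Ef$ is a Schwartz function, and each of its seminorms is $O(\|f\|_\infty)$.
\end{lemma}
\begin{proof}
Up to a constant, $P_UP_Ef(z)$ equals $e^{-|\Pi_{U^\perp}z|^2/2}H(\Pi_Uz)$, where for $y\in U$
\[
 H(y)=\int_{U^\perp}f_E(y+w)\exp\!\Big(-\tfrac12|\Pi_{E^\perp}(y+w)|^2-\tfrac12|w|^2\Big)\,dw .
\]
A vector of $E$ that is orthogonal to $\Pi_EU^\perp$ lies in $U$, so $\Pi_EU^\perp=E$. Hence there is a linear map $\Lambda:U\to U^\perp$ with $\Pi_E(y+\Lambda y)=0$. Substituting $w+\Lambda y$ for $w$ gives
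\[
 H(y)=\int_{U^\perp}f_E(w)\,e^{-q(y,w)/2}\,dw,\qquad q(y,w)=|\Pi_{E^\perp}(y+\Lambda y+w)|^2+|\Lambda y+w|^2 .
\]
If $q(y,w)=0$, then $w=-\Lambda y$ and $y\in E\cap U$, so $y=w=0$. Thus $q$ is positive definite. Derivatives in $y$ now act only on $e^{-q/2}$, and $|f_E|\le\|f\|_\infty$. The claim follows.
\end{proof}

For a finite family $A$ of linear forms, let $I_a(A)$ be the ideal generated by the products of $a$ distinct members of $A$. In particular, $I_0(A)$ is the whole polynomial ring. Let $\mathrm{wt}_A(\xi)$ be the number of members of $A$ that are nonzero at $\xi$. Every polynomial in $I_a(A)$ vanishes wherever $\mathrm{wt}_A<a$.

\begin{lemma}\label{lem:ideal}
Let $A,A'$ be families of linear forms on $\R^D$, and let $a,a'\ge0$. Suppose no $\xi\ne0$ has both $\mathrm{wt}_A(\xi)<a$ and $\mathrm{wt}_{A'}(\xi)<a'$. Then every homogeneous polynomial of degree at least $a+a'-1$ lies in $I_a(A)+I_{a'}(A')$.
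\end{lemma}
\begin{proof}
We use induction on $a+a'$. The claim is trivial if $a=0$ or $a'=0$. Otherwise the forms in $A\cup A'$ have no common nonzero root, so they span all linear forms. It therefore suffices to treat a product $\ell q$, where $\ell\in A\cup A'$ and $q$ is homogeneous of degree at least $a+a'-2$. Say $\ell\in A$. The hypothesis still holds with $(A\setminus\{\ell\},a-1)$ in place of $(A,a)$. So $q\in I_{a-1}(A\setminus\{\ell\})+I_{a'}(A')$, and hence $\ell q\in I_a(A)+I_{a'}(A')$.
\end{proof}

\subsection{Balanced functions for specific problems}

We first construct the hard network.

\begin{lemma}\label{lem:net}
For all $k,K\ge1$ there is a nonzero odd Schwartz function $F(t)=\sum_{l=1}^ma_l\sigma(b_lt)$, with $\sum_l|a_l|\le1$ and $0<b_l\le1$, such that $F^j-\E F^j$ is $k$-balanced for $1\le j\le K$.
\end{lemma}
\begin{proof}
Let $V$ be the space of finite sums $\sum a_l\sigma(b_lt)$ with $0<b_l\le1$ and $\sum a_l=0$. Its members are odd Schwartz functions. Let $\mathcal X$ be the space of odd functions in the Gaussian $L^{2K}$ space.

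We claim that $V$ is dense in $\mathcal X$. The curve $b\mapsto\sigma(bt)-1/2$ is smooth in $\mathcal X$ and passes through $0$ at $b=0$. So the closure of $V$ contains this curve for $0\le b\le1$, and hence its derivatives $\sigma^{(j)}(0)t^j$ at $b=0$. We have $\sigma^{(j)}(0)\neq0$ for every odd $j$, and odd polynomials are dense in $\mathcal X$. This proves the claim.

Define a smooth map $\Phi$ on $\mathcal X$ by $\Phi(F)=(\E[F^j\He_i])_{i,j}$. The indices range over $1\le i\le k$ and $1\le j\le K$ with $i\equiv j\pmod 2$; for the other pairs the expectation vanishes by symmetry. The equations $\Phi(F)=0$ are homogeneous, so it suffices to find a nonzero solution in $V$ and rescale it.

By Lyapunov's convexity theorem, $(0,\infty)$ can be partitioned into $2K$ sets, each carrying a $1/(2K)$ share of every one of the measures $t^i\varphi(t)\,dt$, $0\le i\le k$. Let $F_0$ take the values $\pm1,\dots,\pm K$ on these sets, and extend it to an odd function. Each level set of $F_0$ then carries a $1/(2K)$ share of the Gaussian moments of order at most $k$. Hence $\Phi(F_0)=0$.

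The derivative of $\Phi$ at $F_0$ pairs its argument with the odd functions $jF_0^{j-1}\He_i$. These are linearly independent. Indeed, suppose $\sum c_{ij}F_0^{j-1}\He_i=0$ almost everywhere. On each level set this is a polynomial in $t$ that vanishes on a set of positive measure. So, for each $i$, the polynomial $\sum_jc_{ij}s^{j-1}$ has $2K$ roots and is zero.

The derivative is therefore surjective. By density, it maps some finite-dimensional subspace $V_0\subset V$ bijectively onto the target space. By the implicit function theorem, every $F_1$ close to $F_0$ has a small correction $H\in V_0$ with $\Phi(F_1+H)=0$. Take $F_1\in V$. Then $F_1+H$ lies in $V$ and is close to $F_0$, so it is nonzero.
\end{proof}

Next we pass from Gaussian space to the sphere. For a standard Gaussian $X\in\R^n$, the radius $\rho=|X|/\sqrt n$ is independent of $x=X/|X|$. So if $X$ has density $1+g(v\cdot X)$, then $x$ has density $1+\mcM g(\sqrt n\,v\cdot x)$ with respect to the uniform measure, where
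\[
 \mcM g(\tau)=\E_\rho\,g(\rho\tau).
\]

\begin{lemma}\label{lem:sphere}
Let $u$ be a fixed $(k+2J)$-balanced function that is a constant plus a Schwartz function. For all large $n$ there is a $k$-balanced $u^\sharp$ with $\nB{u^\sharp}=O(1)$ and $\|\mcM u^\sharp-u\|_\infty=O(n^{-J/2})$.
\end{lemma}
\begin{proof}
Let $\Theta=t\,d/dt$ and $\lambda=\log\rho$, so that $\E|\lambda|^j=O(n^{-j/2})$. Put $q(s)=\sum_{j<J}\E[\lambda^j]s^j/j!$. Taylor's theorem, applied to $\lambda\mapsto h(e^\lambda\tau)$, gives
\[
 \|\mcM h-q(\Theta)h\|_\infty=O\big(n^{-J/2}\|\Theta^Jh\|_\infty\big).
\]
Let $p$ be the Taylor polynomial of $1/q$ of degree $J-1$, and set $u^\sharp=p(\Theta)u$. The coefficients of $s^j$ in $p$ and $q$ are $O(n^{-j/2})$. So all coefficients of $qp-1$ are $O(n^{-J/2})$, and both norm bounds follow. Finally,
\[
 \E[(\Theta h)t^i]=\E\big[h\,(t^{i+2}-(i+1)t^i)\big],
\]
so each application of $\Theta$ loses at most two orders of balance.
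\end{proof}

For robust estimation we need a balanced function that is close to $t$.

\begin{lemma}\label{lem:mean}
For every $k$ there is $C_k$ such that, for every $L\ge1$, some $k$-balanced $g$ satisfies $\E|g(t)-t|\le C_k/L$ and $\nB g\le C_ke^{L^2}$.
\end{lemma}
\begin{proof}
Fix a smooth even $\psi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $[-1,1]$. Fix smooth functions $\beta_0,\dots,\beta_k$ supported in $[-1,1]$ with $\int\beta_j(s)s^i\,ds=\mathbf 1[i=j]$ for $0\le i\le k$. Let $m_j=\E[t^{j+1}\psi(t/L)]$. Then $m_0=0$ and $m_j=O(1)$. Set
\[
 g(t)=t\,\psi(t/L)-\frac1{\varphi(t)}\sum_{j=1}^km_jL^{-j-1}\beta_j(t/L).
\]
The second term cancels the moments of the first, so $g$ is $k$-balanced. Its expected absolute value is $O(1/L)$, and so is $\E|t-t\psi(t/L)|$. The function $g$ is supported in $[-L,L]$, and its derivatives of order at most $3$ are $O(L^{O(1)}e^{L^2/2})$. Therefore $\nB g=O(\int|g|\,dt+\int|g'''|\,dt)=O(e^{L^2})$.
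\end{proof}

\section{Analysis of the Reduction}\label{sec:analysis}

Throughout this section $n=2rN$. A \emph{ridge test} is specified by a distribution $Q$ on labels and by functions $g_y:\R\to[-1,1]$ of mean zero, all of which may depend on $n$. The task is to distinguish two sources of independent pairs $(X,y)$, in both of which $y\sim Q$.
\begin{itemize}
\item In the \emph{null} case, $X$ is a standard Gaussian in $\R^n$, independent of $y$.
\item In the \emph{planted} case, a uniform unit vector $v$ is drawn once. Given $y$, the point $X$ has density $1+g_y(v\cdot X)$.
\end{itemize}
Our main technical statement is the following.

\begin{lemma}\label{lem:main}
For every $r\ge2$ there is $c_r>0$ with the following property. Let $0<\theta\le1$, possibly depending on $n$. Suppose every $g_y$ is $(2r-2)$-balanced and satisfies $\nB{g_y}\le c_r\theta$. If an algorithm has constant advantage in the ridge test and runs in time $T$ polynomial in $n$, then $\DP(r,N,\theta)$ can be solved in time $Tn^{O(1)}$.
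\end{lemma}

\subsection{Proof of Main Results}

We first turn a learner into a ridge test.

\begin{lemma}\label{lem:learner}
Fix integers $r,K\ge2$. There are $m$ and $\kappa>0$ such that the following holds for $0<\delta\le1/n$ and $0<s\le1$. There is a ridge test with $(2r-2)$-balanced $g_y$ and $\nB{g_y}=O(\delta\log n)$. Any algorithm that learns $\mcN_{n,m}$ with noise $s$, to error $\kappa s^2\delta^2$, in time $T\le n^{K-1}$, gives advantage $1/5$ in this test in time $Tn^{O(1)}$.
\end{lemma}
\begin{proof}
Take $F$ from Lemma~\ref{lem:net} with $k=2r-2+4K$. Write $\tau=\sqrt n\,v\cdot x$. The networks $\pm s\delta F(\tau)$ belong to $\mcN_{n,m}$. We divide labels and hypotheses by $s$, so the target becomes $f(x)=\delta F(\tau)$ with noise $1$.

Relative to uniform $x$ and an independent $y\sim N(0,1)$, an example has density
\[
 e^{y\delta F(\tau)-\delta^2F(\tau)^2/2}=\sum_{j=0}^K\frac{\delta^jF(\tau)^j\He_j(y)}{j!}+O(n^{-K})\qquad\text{for }|y|\le\log n .
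\]
The event $|y|>\log n$ has probability $n^{-\omega(1)}$.

Let $\mu_j=\E F^j$ and $u_j=F^j-\mu_j$. Let $u_j^\sharp$ be given by Lemma~\ref{lem:sphere} with $J=2K$. For $|y|\le\log n$ put
\[
 Z(y)=\sum_{j=0}^K\frac{\delta^j\mu_j\He_j(y)}{j!},\qquad
 g_y=\frac1{Z(y)}\sum_{j=1}^K\frac{\delta^j\He_j(y)}{j!}\,u_j^\sharp .
\]
Then $Z(y)=1+o(1)$, each $g_y$ is $(2r-2)$-balanced, and $\nB{g_y}=O(\delta\log n)$. Let $Q$ have Lebesgue density proportional to $Z(y)\varphi(y)$ on $|y|\le\log n$. The normalizing constant is $1+n^{-\omega(1)}$. The distribution $Q$ is symmetric, because $\mu_j=0$ for odd $j$.

In the planted case, the pair $(X/|X|,y)$ has density proportional to $Z(y)(1+\mcM g_y(\tau))$. By Lemma~\ref{lem:sphere}, this equals the truncated sum above up to $O(n^{-K})$. So $2T$ such pairs are within total variation distance $o(1)$ of genuine examples.

The test runs the learner on two independent batches, stopping each run after $T$ steps. The first run gives a hypothesis $h_1$. In the second run we multiply all labels by one uniform sign, and multiply the output by the same sign to get $h_2$. We accept if $h_1(x)h_2(x)>0$ at a fresh uniform point $x$.

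In the null case, the input to the second run is independent of the sign. So we accept with probability at most $1/2$.

In the planted case, both hypotheses have squared error at most $\kappa\delta^2$ with probability at least $0.81-o(1)$. The function $F$ is analytic and nonzero, and $\tau$ converges in law to $N(0,1)$. So there is $\eta>0$ with $\Pr(|F(\tau)|\le\eta)\le1/40$ for large $n$. Take $\kappa=\eta^2/40$. By Markov's inequality, each accurate hypothesis has the same sign as $f$ with probability at least $19/20$. Hence we accept with probability at least $0.81\cdot0.9-o(1)>0.7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Take $\delta=1/n$ and $s=n^{-A}$. For any constant $\kappa$, a learner with the stated running time reaches error $\kappa s^2\delta^2$ in time $n^{C'}$ for large $n$, where $C'=\lceil(3+2A)C\rceil+1$. By Assumption~\ref{ass}, choose $r$ and $\theta$ so that $\DP(r,N,\theta)$ cannot be solved in time $N^{C'+C_0}$, where $C_0$ is a large absolute constant. Apply Lemma~\ref{lem:learner} with $K=C'+1$; this determines $m$. Since $\nB{g_y}=o(1)$, Lemma~\ref{lem:main} solves $\DP(r,N,\theta)$ in time $n^{C'+O(1)}$. This is a contradiction.
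\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Choose $r,\theta$ so that $\DP(r,N,\theta)$ cannot be solved in time $N^{C+C_0}$. Let $g$ be given by Lemma~\ref{lem:mean} with $k=2r-2$. Consider the ridge test with no labels and with function $\delta g$. The distance from the planted distribution to $N(\delta v,I)$ in total variation is
\begin{equation}\label{eq:tv}
 \tfrac12\,\E\big|1+\delta g(t)-e^{\delta t-\delta^2/2}\big|\le\frac{C_k\delta}{2L}+O(\delta^2).
\end{equation}
Set $L=\frac12\sqrt{\log(1/\eps)}$ and $\delta=\eps L/C_k$. For small $\eps$, the bound \eqref{eq:tv} is at most $\eps$, and $\nB{\delta g}\le L\eps^{3/4}\le c_r\theta$.

Let $c=1/(6C_k)$, so that the estimator has error $\delta/3$. With probability $9/10$, its output has norm at least $2\delta/3$ in the planted case. With the same probability, it has norm at most $\delta/3$ in the null case, where the samples are exactly $N(0,I)$. So the estimator solves the ridge test, and Lemma~\ref{lem:main} gives a contradiction.
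\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Take a large $r$ for which the hypothesis holds, and let $\theta=\frac12(2N)^{-r/2}$. By Lemma~\ref{lem:weak} below, a solver for $\DP(r,N,\theta)$ gives one for $\SP(r,N,1/2)$, with overhead $N^{O(1)}$.

For (1), use Lemma~\ref{lem:learner} with $s=1$, $\delta=\theta/\log^2n$ and $K>C+(1+c)r+1$. The target error is $\eps=\kappa\delta^2=N^{-r-o(1)}$.

For (2), fix $L=3KC_k+1$ in Lemma~\ref{lem:mean}, with $k=2r-2$. Set $\delta=c_r\theta/(C_ke^{L^2})$ and $\eps=\delta/(3K)=\Theta(N^{-r/2})$. For large $N$ the bound \eqref{eq:tv} is at most $\eps$, and the estimator has error $\delta/3$.

In both cases Lemma~\ref{lem:main} applies, and $\SP(r,N,1/2)$ is solved in time $N^{C+O(1)+(1+c/2)r}$. This is less than $N^{(1+c)r}$ when $r$ is large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Let $D=2r$, and let $e_1,\dots,e_D$ be the standard basis of $\R^D$. Given a second orthonormal basis $u_0,u_1,\dots,u_{D-1}$, define
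\[
 E_S=\mathrm{span}(e_a:a\in S),\qquad U_R=\mathrm{span}(u_0,\;u_j:j\in R),
\]
for $S\subseteq[D]$ and $R\subseteq[D-1]$. When $|S|,|R|<r$, the two dimensions sum to at most $D-1$. So a random basis almost surely satisfies
\begin{equation}\label{eq:trans}
 E_S\cap U_R=\{0\}\qquad\text{whenever }|S|,|R|<r .
\end{equation}
We fix such a basis. A function is \emph{$E$-null} if its marginal on $E_S$ vanishes for all $|S|<r$. It is \emph{$U$-null} if its marginal on $U_R$ vanishes for all $|R|<r$.

\begin{lemma}\label{lem:split}
There is $B_r\ge1$ such that every real $(2r-2)$-balanced $g$ with $\nB g<\infty$ can be written as
\[
 g(u_0\cdot z)=G(z)+G'(z),
\]
where $G$ is real and $E$-null, $G'$ is real and $U$-null, and $\nB G,\nB{G'}\le B_r\nB g$.
\end{lemma}
\begin{proof}
Write $P_a=P_{e_a^\perp}$. These operators commute, and $\prod_{a\notin S}P_a=P_{E_S}$. For any $f$, the function $f-P_af$ averages to zero along $e_a$. Expand the identity operator as
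\[
 \mathrm{Id}=\sum_{S\subseteq[D]}\;\prod_{a\in S}(\mathrm{Id}-P_a)\prod_{a\notin S}P_a .
\]
A term with $|S|\ge r$ produces $E$-null functions, since every set of fewer than $r$ coordinates misses some $a\in S$. Multiplying out the other terms, we obtain constants $c_S$ such that
\[
 f-\sum_{|S|<r}c_SP_{E_S}f\quad\text{is $E$-null for every }f .
\]
The same argument with $u_1,\dots,u_{D-1}$ gives constants $c'_R$ such that $f-\sum_{|R|<r}c'_RP_{U_R}f$ is $U$-null for every $f$.

Apply these two facts in turn, starting from $f(z)=g(u_0\cdot z)$. They express $f$ as an $E$-null function plus a $U$-null function, both of norm $O(\nB g)$, plus
\[
 \sum_{|S|,|R|<r}c_Sc'_R\,P_{U_R}P_{E_S}f .
\]
It remains to split each term of this sum. Fix $E=E_S$ and $U=U_R$, and let $k=2r-1$.

Let $h$ be given by Lemma~\ref{lem:anti}, and put $f_0(z)=h(u_0\cdot z)$. Then $\chi_f(\xi)=(iu_0\cdot\xi)^k\chi_{f_0}(\xi)$. Let $H=P_UP_Ef_0$. Two applications of \eqref{eq:chiP} give
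\[
 \chi_{P_UP_Ef}(\xi)=i^k\,(u_0\cdot\Pi_E\Pi_U\xi)^k\,\chi_H(\xi).
\]
By \eqref{eq:trans} and Lemma~\ref{lem:smooth}, $H$ is a Schwartz function with seminorms $O(\|g\|_\infty)$.

By \eqref{eq:trans} again, Lemma~\ref{lem:ideal} applies with $a=a'=r$ to the families $(e_a\cdot\xi)_{1\le a\le D}$ and $(u_j\cdot\xi)_{1\le j<D}$. So
\[
 (u_0\cdot\Pi_E\Pi_U\xi)^k=p(\xi)+p'(\xi),
\]
where $p$ and $p'$ are real forms of degree $k$ that do not depend on $g$. The form $p$ vanishes on every $E_{S'}$ with $|S'|<r$, and $p'$ vanishes on every $U_{R'}$ with $|R'|<r$. By \eqref{eq:chid},
\[
 P_UP_Ef=p(\partial^*)H+p'(\partial^*)H,
\]
and the two summands have transforms $i^kp\chi_H$ and $i^kp'\chi_H$. Hence the first is $E$-null and the second is $U$-null. Both are real Schwartz functions of norm $O(\|g\|_\infty)$.
\end{proof}

We now simulate null functions using parities.

\begin{lemma}\label{lem:sim}
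Let $D'\le2r$, and let $f:\R^{D'}\to\R$ satisfy $\nB f\le4^{-2r}\theta$. Suppose the marginals of $f$ on fewer than $r$ coordinates vanish. There is a randomized map that takes one example of $\DP(r,N,\theta)$, for a set $S$ of its choice, and returns $X\in\R^{D'\times N}$ with density
\[
 1+f(X_{1,i_1},\dots,X_{D',i_{D'}}).
\]
If the label of the example is replaced by a uniform sign, then $X$ is a standard Gaussian.
\end{lemma}
\begin{proof}
Write $f(z)=\int\prod_ae^{i\xi_az_a}\,d\nu(\xi)$, and expand each factor as
\[
 e^{i\xi_az_a}=e^{-\xi_a^2/2}+2\cdot\frac{\cos(\xi_az_a)-e^{-\xi_a^2/2}}2+i\sin(\xi_az_a).
\]
The fraction and the sine are real, bounded by $1$, and have mean zero. Taking real parts of the coefficients gives $f=\sum_Sf^S$. Here $f^S$ is a signed mixture of products $\prod_{a\in S}h_a(z_a)$ of such functions. The total weight of all the mixtures is at most $4^{D'}\nB f\le\theta$.

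The marginal of $f$ on the coordinates $S'$ is $\sum_{S\subseteq S'}f^S$. By induction on $|S|$, we get $f^S=0$ whenever $|S|<r$, and we discard these terms. Thus
\[
 f(z)=\theta\;\E_{\omega,S,h}\Big[\omega\prod_{a\in S}h_a(z_a)\Big]
\]
for some distribution of triples with $\omega\in\{-1,0,1\}$ and $|S|\ge r$.

The map draws $(\omega,S,h)$. If $\omega=0$, it returns a standard Gaussian. Otherwise it takes an example $(S,x,b)$ and multiplies one block of $x$ by $\omega b$. The resulting vector $x'$ has density $1+\omega\theta\prod_{a\in S}x'_{a,i_a}$ with respect to the uniform distribution.

For $a\in S$ and $i\in[N]$, draw $X_{a,i}$ independently with density $1+x'_{a,i}h_a$, by rejection sampling. Draw the remaining entries from $N(0,1)$. Averaging over $x'$, the density of $X$ is $1+\omega\theta\prod_{a\in S}h_a(X_{a,i_a})$. Averaging over $(\omega,S,h)$ gives the claim. If $b$ is a uniform sign, then $x'$ is uniform and $X$ is a standard Gaussian.
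\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Set $c_r=4^{-2r}/(2B_r)$. Suppose the algorithm reads $M\le T$ samples. The labels have the same law in the null and planted cases. So we may fix labels $y_1,\dots,y_M$ for which the advantage does not decrease.

Write $g_j=g_{y_j}$, and split $g_j(u_0\cdot z)=G_j(z)+G'_j(z)$ by Lemma~\ref{lem:split}. Both pieces have norm at most $4^{-2r}\theta/2$. Let $W$ be a uniformly random $n\times D$ matrix with orthonormal columns. Consider three distributions in which, given $W$, the points $X_j$ are independent with the following densities:
\[
 \mathcal H_0:\ 1,\qquad\quad \mathcal H_1:\ 1+G_j(W^\top X),\qquad\quad \mathcal H_2:\ 1+g_j(u_0\cdot W^\top X).
\]
The first is the null case. The last is the planted case, with $v=Wu_0$. So the algorithm has constant advantage between $\mathcal H_1$ and one of the other two. In either event we obtain a test that distinguishes examples of $\DP(r,N,\theta)$ from examples with uniform labels.

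\emph{Case 1: it distinguishes $\mathcal H_1$ from $\mathcal H_0$.} Generate $X_j$ by applying Lemma~\ref{lem:sim} to $G_j$. Then apply one Haar-random rotation of $\R^n$ to all the $X_j$. The rotation sends the $D$ secret coordinate vectors to a uniformly random frame. So true labels give $\mathcal H_1$, and uniform labels give $\mathcal H_0$.

\emph{Case 2: it distinguishes $\mathcal H_1$ from $\mathcal H_2$.} We have $G_j=g_j-G'_j$, and the marginal of $G'_j$ on $\mathrm{span}(u_0)$ vanishes. So $t_j=u_0\cdot W^\top X_j$ has density $1+g_j$ under both distributions.

Condition on $t_j=t$, and consider the coordinates $s_a=u_a\cdot W^\top X_j$ for $1\le a<D$. Under $\mathcal H_2$ they are standard Gaussian. Under $\mathcal H_1$ they have density $1+f_{j,t}(s)$, where
\[
 f_{j,t}(s)=-\frac{G'_j\big(tu_0+\sum_as_au_a\big)}{1+g_j(t)} .
\]
Since $|g_j|\le1/2$, we have $\nB{f_{j,t}}\le4^{-2r}\theta$. Since $G'_j$ is $U$-null, the marginals of $f_{j,t}$ on fewer than $r$ coordinates vanish.

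So we draw $t_j$ ourselves and apply Lemma~\ref{lem:sim} to $f_{j,t_j}$, with $D'=D-1$. We append $t_j$ as a new coordinate, together with $N-1$ independent standard Gaussians, and apply one Haar-random rotation to all the samples. The coordinate holding $t_j$ and the $D-1$ secret coordinates are sent to a uniformly random frame. The columns $Wu_0,\dots,Wu_{D-1}$ also form a uniformly random frame. So true labels give $\mathcal H_1$, and uniform labels give $\mathcal H_2$.

It remains to account for the running time. An example with a prescribed set $S$ appears after $O(1)$ expected draws. The values $t_j$ and the triples $(\omega,S,h)$ do not depend on the input, so by averaging they can be fixed as advice. Because of the weight $1+|\xi|$ in the norm, all frequencies used are at most $Mn$ except with probability $1/n$. We may therefore choose advice with this property, at a loss of $o(1)$ in the advantage. The remaining steps are Gaussian sampling, evaluation of sines and cosines, and a rotation. They can be performed to the required precision, with negligible statistical error, in time $n^{O(1)}$ per sample.

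We now have a test with constant advantage that runs in time $Tn^{O(1)}$. Lemma~\ref{lem:search} below converts it into a solver.
\end{proof}

\section{Parity models}\label{sec:parity}

We now prove the three facts about $\DP$ that were used or stated above.

\subsection{Search and decision}

\begin{lemma}\label{lem:search}
Suppose a test running in time $T$ distinguishes examples of $\DP(r,N,\theta)$ from examples with uniform labels, with constant advantage. Then $\DP(r,N,\theta)$ can be solved in time $TN^{O(1)}$.
\end{lemma}
\begin{proof}
We randomly permute the variables inside each block before each run, so that acceptance probabilities do not depend on the secret. Let $p_j$ be the acceptance probability when the label is made uniform on all examples with $S\cap[j]\ne\emptyset$. Then $|p_0-p_{2r}|=\Omega(1)$, so $|p_{j-1}-p_j|=\Omega(1)$ for some $j$.

To check a candidate $i$ for $i_j$, make the labels uniform whenever $S\cap[j-1]\ne\emptyset$, and resample $x_{j,i}$ whenever $j\in S$. The acceptance probability is $p_j$ if $i=i_j$, and $p_{j-1}$ otherwise. So $O(\log N)$ runs for each candidate identify $i_j$ with high probability. The problem is symmetric under renaming the blocks, so every $i_a$ can be found in this way.
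\end{proof}

\subsection{Ordinary sparse parities}

\begin{lemma}\label{lem:weak}
An example of $\SP(r,N,\theta)$ can be converted, in time $N^{O(1)}$, into an example of $\DP(r,N,\theta(2N)^{-r/2})$ with the same secret.
\end{lemma}
\begin{proof}
Draw $S$. For each $a\notin S$, multiply the label by the majority of block $a$, breaking ties at random, and delete that block. The product of this majority with $x_{a,i_a}$ is a sign that is independent of the other blocks. Its mean is $\E|\sum_ix_{a,i}|/N$, which is at least $(2N)^{-1/2}$ by Khintchine's inequality. At most $r$ blocks are deleted, so the new bias is a known number that is at least $\theta(2N)^{-r/2}$. Extra label noise lowers it to exactly this value.
\end{proof}

\subsection{Noisy polynomial interpolation}

\begin{proof}[Proof of Theorem~\ref{thm:npi}]
We show that, under LPN, a solver for $\DP(r,N,4^{-r})$ with running time $N^C$ gives a solver for $\NPI(r,N)$ with running time $N^{C+O(1)}$. Denote the lists by $(s_{a,i})$, so that $s_{a,i_a}=P(\alpha_a)$.

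It suffices to generate examples with $|S|=r$ and bias $2^{-r}$. Indeed, any $S$ with $r\le|S|\le2r$ is the union of two sets of size $r$, possibly equal. The coordinatewise product of independent examples for these two sets, with missing entries read as $1$, is an example for $S$ with bias $4^{-r}$.

So let $|S|=r$, and put $\lambda_a=\prod_{a'\in S\setminus\{a\}}(\alpha_a-\alpha_{a'})^{-1}$. Since $\deg P\le r-2$, Lagrange interpolation gives $\sum_{a\in S}\lambda_aP(\alpha_a)=0$. Draw a uniform $c\in\F$ and independent signs $\zeta_{a,i}$ of mean $1/2$. With $\Tr:\F\to\F_2$ the trace, set
\[
 x_{a,i}=(-1)^{\Tr(c\lambda_as_{a,i})}\,\zeta_{a,i}\qquad(a\in S,\ i\in[N]).
\]
Finally, draw a uniform label $b$ and multiply one block by $b$.

Any $r-1$ of the values $P(\alpha_a)$ are independent and uniform. So with probability $1-o(1)$, for every $S$, the only nontrivial $\F_2$-linear relation among the elements $\lambda_aP(\alpha_a)$, $a\in S$, is that they sum to zero. In that event the bits $\Tr(c\lambda_aP(\alpha_a))$ are uniform subject to having even sum. Call an example \emph{ideal} if its entries with $i\ne i_a$ are replaced by uniform signs. An ideal example then has exactly the required distribution.

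We claim that real and ideal examples are indistinguishable, even to an algorithm that knows the lists, $P$ and $I$. By a hybrid argument it is enough to replace a single example.

Choose an $\F_2$-subspace $V\subseteq\F$ of dimension $\ell-r$ on which all the functionals $c\mapsto\Tr(c\lambda_aP(\alpha_a))$, $a\in S$, vanish. Write $c=c'+c''$, with $c'$ uniform in $V$ and $c''$ uniform in $\F$. The entries with $i=i_a$ depend only on $c''$ and the noise. For $i\ne i_a$, the restrictions to $V$ of the functionals $c\mapsto\Tr(c\lambda_as_{a,i})$ are independent and uniform.

Now take an LPN instance of dimension $\ell-r$ with $r(N-1)$ samples, and regard its secret as $c'$. Choose the $s_{a,i}$ with $a\in S$ and $i\neq i_a$ uniformly, subject to these restrictions being its coefficient vectors. Choose the other unplanted list entries uniformly. The lists then have the correct distribution. From $c''$ and the LPN labels we form the example in question, and from the lists, $P$ and $I$ we form all the others. True LPN labels give the real example, and uniform labels give the ideal one. Since $N$ is polynomial in $\ell$, the claim follows.

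The solver finds $I$ from ideal examples with probability at least $2/3-o(1)$. By the claim, it does the same from real examples. These are generated from the lists alone.
\end{proof}

\section{Discussion}

We have given reductions showing that noisy sigmoid networks of unbounded width admit no fully polynomial learner, and that the factor $\sqrt{\log(1/\eps)}$ in efficient robust mean estimation is necessary. Both conclusions apply to all algorithms, and both are conditional on Assumption~\ref{ass}.

We were not able to derive that assumption from LPN alone, or from ordinary sparse parity with constant noise. Lemma~\ref{lem:weak} pays a factor $N^{-1/2}$ for each dropped block, which is why Theorem~\ref{thm:plain} gives only polynomial gaps. Removing this loss would place both main theorems on a standard assumption.

Theorem~\ref{thm:net} uses the label noise in an essential way, and its hard instances ask for an error polynomially smaller than the noise variance. The question of~\cite{VW19} for exact labels is therefore not settled here. The width in Lemma~\ref{lem:net} comes from a density argument, and it would be interesting to know how fast the exponent grows with $m$. Finally, our bounds concern total running time. The SQ bounds suggest more, namely that superpolynomial time is needed below a polynomial threshold on the number of samples. Proving this by a reduction remains open.

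\begin{thebibliography}{99}\small

\bibitem{ABW10} B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key cryptography from different assumptions. In \emph{STOC}, 2010.

\bibitem{BN00} D.~Bleichenbacher and P.~Q. Nguyen. Noisy polynomial interpolation and noisy Chinese remaindering. In \emph{EUROCRYPT}, 2000.

\bibitem{BFKL93} A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.

\bibitem{BB20} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020.

\bibitem{BRST21} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. In \emph{STOC}, 2021.

\bibitem{CGKM22} S.~Chen, A.~Gollakota, A.~Klivans, and R.~Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In \emph{NeurIPS}, 2022.

\bibitem{DPLB24} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. In \emph{COLT}, 2024.

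\bibitem{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem{DDWZ26} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

\bibitem{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.

\bibitem{DKKLMS18} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robustly learning a Gaussian: Getting optimal error, efficiently. In \emph{SODA}, 2018.

\bibitem{DK24} I.~Diakonikolas and D.~Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. In \emph{COLT}, 2024.

\bibitem{DKKZ20} I.~Diakonikolas, D.~Kane, V.~Kontonis, and N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In \emph{COLT}, 2020.

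\bibitem{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem{GGJKK20} S.~Goel, A.~Gollakota, Z.~Jin, S.~Karmalkar, and A.~Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. In \emph{ICML}, 2020.

\bibitem{GVV22} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. In \emph{FOCS}, 2022.

\bibitem{HL19} S.~B. Hopkins and J.~Li. How hard is robust mean estimation? In \emph{COLT}, 2019.

\bibitem{KK14} A.~Klivans and P.~Kothari. Embedding hard learning problems into Gaussian space. In \emph{APPROX/RANDOM}, 2014.

\bibitem{LZZ24} S.~Li, I.~Zadik, and M.~Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.

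\bibitem{NP99} M.~Naor and B.~Pinkas. Oblivious transfer and polynomial evaluation. In \emph{STOC}, 1999.

\bibitem{SZB21} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. In \emph{NeurIPS}, 2021.

\bibitem{Toh10} \c{S}.~O. Toh\v{a}neanu. On the De Boer--Pellikaan method for computing minimum distance. \emph{Journal of Symbolic Computation}, 45, 2010.

\bibitem{Val15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 62(2), 2015.

\bibitem{VW19} S.~Vempala and J.~Wilmes. Gradient descent for one-hidden-layer neural networks: Polynomial convergence and SQ lower bounds. In \emph{COLT}, 2019.

\bibitem{Zhe26} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

\end{thebibliography}

\end{document}
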